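\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Decentralized Push and Pull Caching Is Within a Constant Factor of the Genie\\ in Every Network with Poisson Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the caching of dynamic content in an arbitrary network with finite buffers. Updates and requests are independent Poisson processes of known rates, clocks are synchronized, and links are instantaneous. An update is seen only by the origin of its item, a request is seen only where it arrives, and every transmission has a cost. The benchmark is a causal genie that sees all arrivals and controls routing, refreshing and eviction. For linear or concave aging costs, we prove that a decentralized policy comes within a factor $1+\sqrt3$ of the genie, whatever the topology, catalog and buffer sizes. For arbitrary nondecreasing aging costs, including hard staleness limits, five times the genie's transmission cost suffices with no increase in aging cost. No overall factor below $2$ is possible. For undirected networks with unit-size items and linear aging costs whose weights depend only on the item, we compute in polynomial time a stateless policy within a factor $33$ of the genie. This policy pushes over random trees. A fixed distribution tree can lose a factor $\Omega(\sqrt{\log |V|})$ on $|V|$ nodes.
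\end{abstract}

\section{Introduction}
A content distribution network that serves changing data has to decide where to keep copies, when to refresh them, and which copy should answer each request. No node has the information that these decisions call for. The origin knows when the content changes, the edge nodes know when it is wanted, and telling one another costs communication.

Freshness in such systems is commonly measured by the \emph{Age-of-Version} (AoV), the number of updates that a copy has missed \cite{fresh,yates}. For one cache, pull policies under a capacity constraint are developed in \cite{fresh,swift,koley}. Version age in gossip and multi-hop networks is studied in \cite{yates,delfani}. The systems literature offers leases \cite{gray} and adaptive choices between updating and invalidating \cite{mao}.

Our starting point is the work of Abolhassani, Tadrous, Eryilmaz and Y\"uksel \cite{source}. For one back end and one cache, they find the optimal push policy and the optimal pull policy, and assign the better one to each item. Their numerical results place this combination close to a \emph{genie} that observes both updates and requests. They point out that the genie cannot be implemented, especially when there are many caches, and their treatment of buffers excludes eviction. Push-based caching with eviction is left for further study in \cite{koley} as well.

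This leaves open how much the genie's information is worth in a network. There the genie has many more ways to use it. It can steer a request to whichever neighbor happens to be fresh, refresh other caches on the way, and evict a copy the moment it goes stale. One might expect these gains to grow with the size of the network. We prove that under Poisson traffic they never exceed a universal constant. We know of no earlier guarantee against the genie for general networks.

The proof converts any genie-aided policy into a decentralized one. All nodes run the genie on the same \emph{virtual} traffic and copy its placement, so everybody knows where the copies are. Real requests then see the states that the genie's own requests would see. The difficulty is freshness, because real updates are unrelated to virtual ones. Keeping a copy at mean AoV proportional to its virtual AoV $k$, by pushing a fraction of order $1/k$ of the updates, gives a divergent harmonic sum. We show that it is enough to push during the idle periods of a critically loaded queue, which makes the sum converge.

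Network problems with reads and writes have been approximated before, in models where every read is current and the benchmark is a static solution \cite{krick,chakinala,brs}; see \cite{etesami} for recent progress on read-only placement. For adversarial traffic, online file allocation has a logarithmic lower bound against the offline optimum \cite{bartal}. Acting on a simulated sample is a known device in network design \cite{gupta} and in restless bandits \cite{hong}, and non-adaptive policies are known to approximate the online optimum of stochastic $k$-server \cite{dehghani}. Our simulation builds on these ideas, and our rounding builds on \cite{brs,charikar}. The results are organized as follows.

\begin{itemize}
\item Section~\ref{sec:model} extends the model of \cite{source} to networks with directed or broadcast links and general storage constraints.
\item Section~\ref{sec:timetable} gives the conversion. It loses a factor of at most $1+\sqrt3$ for concave aging costs and at most $5$ for nondecreasing ones. If the genie never serves stale content, a factor arbitrarily close to $2$ is achievable, and $2$ cannot be improved.
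\item Section~\ref{sec:stateless} avoids solving the genie's control problem. For undirected networks, unit-size items and item-dependent linear aging costs, it gives a polynomial-time $33$-approximation of the genie's cost. It also shows that fixed distribution trees admit no constant guarantee. Section~\ref{sec:conclusion} concludes.
\end{itemize}

\section{System Model}
\label{sec:model}
There is a finite set $V$ of nodes and a finite set $\cN$ of items. Item $n$ has an origin $o_n\in V$. The origin holds the current \emph{master copy} outside its cache and keeps no other copy of $n$.

\noindent\textbf{Demand and Generation Dynamics:}
Requests for item $n$ arrive at node $j$ at rate $\mu_{nj}\ge0$. Item $n$ is updated at rate $\lambda_n>0$. All these processes are independent homogeneous Poisson processes, and their rates are known. The AoV of a copy is the number of updates since it was drawn from the master.

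\noindent\textbf{Network and Buffers:}
There are finitely many links, each with one sender and one or more receivers. Sending item $n$ over link $e$ costs $c_{ne}>0$ and takes no time. A node can send a copy that it stores or has received at the same instant, so forwarding uses no buffer space.

A node stores at most one copy of each item, and may replace or evict it at any time. The set of stored pairs $(n,v)$ must belong to a given family that contains the empty set. This covers capacity limits with arbitrary item sizes. Caches start empty.

\noindent\textbf{Aging Costs:}
Every request, including one for an uncached item, must be served on arrival with a copy that its node holds or receives at that instant. Serving a request $(n,j)$ with AoV $\Delta$ costs $a_{nj}(\Delta)\in[0,\infty]$. The function $a_{nj}$ is nondecreasing and $a_{nj}(0)=0$. We call the aging costs \emph{concave} if every $a_{nj}$ is finite and concave. Examples are the linear cost $c_a\Delta$ of \cite{source} and the binary cost $\min\{\Delta,1\}$.

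\noindent\textbf{Information:}
A \emph{genie-aided policy} is a measurable causal function of all arrivals and of a random seed independent of them. It takes finitely many actions in bounded time.

Such a policy is \emph{decentralized} if each node acts only on the common clock, the seed, its own arrivals, and the transmissions in which it has taken part. Updates of $n$ arrive only at $o_n$. A transmission may be started by its sender (a push) or by a receiver (a pull), and the participants may exchange control data during it. A node that is pulled from may first pull from another node. There is no other communication.

\noindent\textbf{Problem Statement:}
Let $F^\pi(T)$ and $A^\pi(T)$ be the expected transmission and aging costs of policy $\pi$ on $[0,T]$. Let $F^\pi$ and $A^\pi$ be their upper limits after division by $T$, and put
\[
C^\pi=\limsup_{T\to\infty}\frac{F^\pi(T)+A^\pi(T)}{T}.
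\]
Write $C^G$ and $C^D$ for the infimum of $C^\pi$ over genie-aided and over decentralized policies. We want to bound $C^D/C^G$ uniformly over all networks. The setting of \cite{source} has two nodes, one link of cost $c_f$, and request rates $\beta p_n$.

Choosing between push and pull once per item does not give such a bound. Take one item with $\lambda=1$ and two caches attached to the origin. Let the link costs be $1$ and $M$, and the request rates $M$ and $1/M$. By the single-link formulas of \cite{source}, the best push-only and pull-only costs both tend to $M+1$ as $c_a\to\infty$. Pushing on the first link and pulling on the second costs $2$.

\section{Caching from a Public Timetable}
\label{sec:timetable}
Fix a genie-aided policy $\pi$. For a time $t$ and a pair $(n,j)$, consider what $\pi$ would do if a request $(n,j)$ were added at $t$ to its history before $t$. The copy it would serve starts at the master or at a node that stores it just before $t$. It then reaches $j$ through a possibly empty chain of transmissions. We call the starting point and the chain the \emph{response} at time $t$.

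Let $r_{nj}(t)$ be the cost of the chain and $\delta_{nj}(t)$ the AoV of the copy. Both depend only on the seed and the history before $t$. Poisson arrivals see time averages (\cite{wolff}, or the Mecke equation \cite{last}), so
\begin{align}
\sum_{n,j}\mu_{nj}\,\E\int_0^T r_{nj}(t)\,dt&\le F^\pi(T),\label{eq:pasta1}\\
\sum_{n,j}\mu_{nj}\,\E\int_0^T a_{nj}(\delta_{nj}(t))\,dt&=A^\pi(T).\label{eq:pasta2}
\end{align}

We now define a decentralized policy $\hat\pi$ with a time scale $s>0$. From the shared seed, all nodes generate one \emph{virtual run} of $\pi$. It has the same arrival rates as the real system and is independent of the real arrivals. Virtual time $t$ corresponds to real time $st$.

Let $N_n(t)$ count the virtual updates of item $n$. A virtual copy of version $i$ of item $n$ has \emph{label} $(n,i)$. This label is born when $N_n$ reaches $i$, and from then on its \emph{lag} is $N_n(t)-i$. The policy has three rules.

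\noindent\textbf{Timetable:}
At real time $st$, the nodes carry out on real copies the transmissions, storage decisions and evictions that $\pi$ makes at virtual time $t$. Each real copy takes the label of its virtual counterpart.

\noindent\textbf{Pull:}
A real request $(n,j)$ at time $st$ is served along the response at virtual time $t$. Nothing is stored or evicted.

\noindent\textbf{Push:}
At a real update of item $n$, the origin decides which labels of $n$ to \emph{refresh}. To refresh a label, it sends the new version through all past timetable transmissions that carried the label, in their original order. Nodes that currently store that label overwrite their copy. The other nodes only forward. The label of lag zero is always refreshed.

It remains to say when older labels are refreshed. Two choices give the following theorems.

\begin{theorem}\label{thm:concave}
Suppose the aging costs are concave. For every network as in Section~\ref{sec:model}, every genie-aided policy $\pi$ and every $s\ge1$, there is a decentralized policy $\hat\pi$ with
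\begin{equation}\label{eq:tradeoff}
F^{\hat\pi}\le\Bigl(2+\frac2s\Bigr)F^\pi,\qquad A^{\hat\pi}\le sA^\pi.
\end{equation}
For $s=1+\sqrt3$ it satisfies $C^{\hat\pi}\le sC^\pi$. Hence
\[
C^D\le(1+\sqrt3)\,C^G .
\]
\end{theorem}
\begin{proof}
We feed the virtual updates into a queue and refresh a label only while its queue is idle. This keeps the mean real AoV at most $s$ times the lag, while each transmission is repeated at most $s+1$ times on average. Appendix A gives the details.
\end{proof}

Mean AoV is not enough when the cost is convex or when staleness is subject to a hard limit. For these cases we control the AoV on every sample path.

\begin{theorem}\label{thm:general}
Let the aging costs be arbitrary nondecreasing functions, possibly taking the value $\infty$. For every network as in Section~\ref{sec:model} and every genie-aided policy $\pi$, there is a decentralized policy $\hat\pi$ with
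\[
F^{\hat\pi}\le5F^\pi,\qquad A^{\hat\pi}\le A^\pi,\qquad C^{\hat\pi}\le5C^\pi .
\]
Under $\hat\pi$, the real AoV of a stored copy never exceeds the AoV of its virtual counterpart.
\end{theorem}
\begin{proof}
We take $s=1/2$ and refresh a label exactly when its real AoV would otherwise exceed its lag. Appendix B gives the details.
\end{proof}

In both policies the placement never reacts to real traffic. The origins use only their own updates, and a request uses only its arrival time and the timetable. The construction needs only the ability to simulate $\pi$, so it also decentralizes any centralized heuristic. It is not efficient unless $\pi$ is. The shared randomness can be removed.

\begin{corollary}
For every $\varepsilon>0$, the bounds on $C^{\hat\pi}$ in Theorems~\ref{thm:concave} and~\ref{thm:general} hold up to an additive $\varepsilon$ with a deterministic periodic timetable.
\end{corollary}
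\begin{proof}
Choose $T$ so that the average cost of $\hat\pi$ on $[0,sT]$ is at most $C^{\hat\pi}+\varepsilon$. Some realization of the virtual run has conditional expected cost no larger than this average. Repeat that realization, emptying the caches after each period.
\end{proof}

We next show that a factor of $2$ is unavoidable, even with unlimited control data in each transmission.

\begin{proposition}\label{prop:lower}
Take one origin, one cache that can store the only item, $\lambda=\mu=c_f=1$, and $a(\Delta)=c_a\Delta$ with $c_a\ge1$. A genie-aided policy has $F^\pi=1/2$ and $A^\pi=0$, whereas
\[
C^D\ge\bigl(1-c_a^{-1/2}\bigr)^2 .
\]
\end{proposition}
\begin{proof}
The genie fetches at a request if the copy is stale or absent. Half of the requests are preceded by an update, so it fetches at rate $1/2$.

Fix a decentralized policy and a window $(t,t+\eta]$. Condition on the seed and on all arrivals up to $t$. Let $U$ be the set of times $u$ such that the window contains no transmission when its only arrival is an update at $u$. Define $R$ in the same way for a single request.

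Suppose the window contains exactly an update at $u\in U$ and a request at $r\in R$, with $u<r$. Until a transmission occurs, each node sees what it sees in its own single-arrival scenario. Neither node therefore starts one, and the request is served stale.

Each configuration of one or two arrivals has density $e^{-2\eta}$. Put $w=|U\cap R|$, so that $|U|+|R|\le\eta+w$. The expected cost in the window is at least
\begin{align*}
&e^{-2\eta}\bigl[(\eta-|U|)+(\eta-|R|)+c_aw^2/2\bigr]\\
&\qquad\ge e^{-2\eta}\bigl[\eta-w+c_aw^2/2\bigr]\ge e^{-2\eta}\Bigl[\eta-\frac1{2c_a}\Bigr].
\end{align*}
Take $\eta=1/(2\sqrt{c_a})$, sum over consecutive windows, and use $e^{-x}\ge1-x$.
\end{proof}

Thus the worst-case value of $C^D/C^G$ for concave costs lies in $[2,1+\sqrt3]$. Moreover, a decentralized policy with $A^\pi=0$ in this example has $F^\pi\ge1$, since the proposition applies to it for every $c_a$. The leading constant $2$ in \eqref{eq:tradeoff} is therefore optimal, whatever finite factor is allowed on the aging cost. In particular, if stale service is forbidden, the worst-case ratio over all networks is exactly $2$. The upper bound follows by applying Theorem~\ref{thm:concave} to the binary cost and letting $s\to\infty$.

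\section{Stateless Caching with Buffer Constraints}
\label{sec:stateless}
The genie's control problem has exponentially many states. In this section we compete with the genie without solving that problem.

A \emph{metric instance} is a connected undirected graph in which edge $e$ carries any item in either direction at cost $c_e>0$. Node $v$ stores at most $B_v$ items, and $a_{nj}(\Delta)=h_n\Delta$ with $h_n>0$. All data are rational and the $B_v$ are integers.

A \emph{stateless policy} has a fixed placement. It serves each pair $(n,j)$ from a fixed copy along a shortest path. It multicasts each update of $n$ over a tree containing $o_n$, drawn independently from a fixed distribution. Such a policy is decentralized and needs neither clocks nor shared randomness.

\begin{theorem}\label{thm:poly}
For every metric instance, a deterministic polynomial-time algorithm finds a stateless policy that respects all buffer limits and has cost at most $33\,C^G$.
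\end{theorem}
\begin{proof}
A linear program limits the rate at which fresh copies can enter each set of nodes. Its value is at most $2C^G$. We round it to a placement and a distribution of trees, losing a factor $49/3$. Appendix C gives the details.
\end{proof}

By Theorem~\ref{thm:poly}, dynamic eviction and state-dependent routing together gain only a constant factor on metric instances. Varying the distribution tree can gain more. The example uses the diamond graphs familiar from online Steiner tree bounds \cite{imase}.

\begin{proposition}\label{prop:tree}
For every $k\ge1$ there is a metric instance with one item, no binding buffer limit and at most $4^k$ nodes in which a stateless policy costs at most $3/2$. In this instance, every genie-aided policy confined to one spanning tree costs at least $(\sqrt k-1)/32$.
\end{proposition}
\begin{proof}
See Appendix D.
\end{proof}

So no method that first fixes a hierarchy and then optimizes push and pull on its links has a constant guarantee.

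\section{Conclusion}
\label{sec:conclusion}
Under independent Poisson traffic, full knowledge of all updates and requests is worth at most a constant factor in any cache network with instantaneous links and a common clock. The constant is at most $1+\sqrt3$ for concave aging costs and at most $5$ in general. It is exactly $2$ in the worst case when stale service is forbidden. On metric instances, a stateless policy within a constant factor can be computed in polynomial time. We have not determined the exact constant for linear aging costs, which lies between $2$ and $1+\sqrt3$.

\appendix
\subsection{Proof of Theorem 1}
We measure time on the virtual clock. On this clock the real updates and requests have rates $s\lambda_n$ and $s\mu_{nj}$. Stopping times refer to the filtration that contains the seed of $\pi$ and reveals the virtual arrivals, the real arrivals and the origins' coin tosses as they occur. Almost surely, no real arrival coincides with a virtual arrival or a timetable action.

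For a label $\ell$, let $\Delta_\ell(t)$ be its lag. Let $X_\ell(t)$ count the real updates of its item since its last refresh, or since its birth if it has not been refreshed. Let $\ell_{nj}(t)$ be the label of the copy used by the response, so that $\Delta_{\ell_{nj}(t)}(t)=\delta_{nj}(t)$ for almost every $t$.

\begin{lemma}\label{lem:account}
Suppose that, for every label and every stopping time $u$ not before its birth, the conditional expected number of its refreshes after $u$ is at most $K$. Then $\hat\pi$ is feasible, every stored copy with label $\ell$ has real AoV $X_\ell(t)$, and
\begin{align}
F^{\hat\pi}(sT)&\le(1+K+s)F^\pi(T),\label{eq:F}\\
A^{\hat\pi}(sT)&=s\sum_{n,j}\mu_{nj}\,\E\int_0^T a_{nj}\bigl(X_{\ell_{nj}(t)}(t)\bigr)dt.\label{eq:A}
\end{align}
\end{lemma}
\begin{proof}
The real and virtual placements always agree. Hence the storage constraints hold, and every response can be executed by successive pulls.

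The sender of a timetable transmission with label $\ell$ is either the origin or a receiver of an earlier transmission with that label. A refresh can therefore be executed in order, and it reaches every node that stores $\ell$. A copy of label $\ell$ is drawn from the master only while the lag is zero, and then $X_\ell=0$. Induction over events now shows that all stored copies of $\ell$ have real AoV $X_\ell$.

The timetable up to virtual time $T$ costs $F^\pi(T)$. Each of its transmissions takes place at a stopping time, at which its label and cost are known. It is repeated once for every later refresh of that label. Pushes up to virtual time $T$ repeat only these transmissions, so they cost at most $KF^\pi(T)$.

Real requests are independent of the virtual run, the real updates and the coin tosses. By \eqref{eq:pasta1}, their pulls cost at most $sF^\pi(T)$. The same independence gives \eqref{eq:A}.
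\end{proof}

\noindent\textbf{The refresh rule.}
Fix a label with birth time $b$, and drop the indices $n$ and $\ell$. Consider a single-server queue that is empty at time $b$. Each later virtual update of the item brings a job with service time $1/\lambda$. Let $Y(t)$ be $\lambda$ times the busy time in $[b,t]$. Then $Y(t)\le\Delta(t)$, with equality whenever the server is idle.

At a real update at time $t$, the origin refreshes the label with probability
\begin{equation}\label{eq:q}
q(t)=\frac{\mathbf 1\{\text{the server is idle at }t\}}{s\Delta(t)+1}.
\end{equation}
The origin can compute $q$ from the virtual run. Also $q=1$ at lag zero, as the push rule requires.

\begin{lemma}\label{lem:mean}
Under \eqref{eq:q}, $\E[X(t)\mid\text{virtual run}]=sY(t)\le s\Delta(t)$.
\end{lemma}
\begin{proof}
Call the conditional mean $M(t)$. A real update sends $X$ to $0$ with probability $q$, and to $X+1$ otherwise. So $M$ is absolutely continuous, $M(b)=0$, and almost everywhere
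\[
M'=s\lambda\bigl[1-q\,(M+1)\bigr].
\]
The function $sY$ solves the same linear equation. During busy periods $q=0$ and $(sY)'=s\lambda$. During idle periods $q(sY+1)=1$ and $(sY)'=0$. By uniqueness, $M=sY$.
\end{proof}

\begin{lemma}\label{lem:count}
Under \eqref{eq:q}, the hypothesis of Lemma~\ref{lem:account} holds with $K=s+1$.
\end{lemma}
\begin{proof}
Condition on the past at $u$. The expected number of later refreshes is $s\lambda\,\E\int_u^\infty q(t)\,dt$. Put $u_0=u$, and let $u_1<u_2<\cdots$ be the later virtual updates of the item. The variables $E_k=\lambda(u_{k+1}-u_k)$, $k\ge0$, are independent unit exponentials. Since $q\le1$, the interval $[u_0,u_1)$ contributes at most $s$.

Let $k\ge1$. Suppose the server is idle at some time in $[u_k,u_{k+1})$. For each $l\le k$, it has then served the $l$ jobs that arrived at $u_{k-l+1},\dots,u_k$. Hence
\begin{equation}\label{eq:idle}
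E_k+E_{k-1}+\cdots+E_{k-l+1}>l,\qquad l=1,\dots,k.
\end{equation}
The probability of \eqref{eq:idle} equals the probability that a unit-rate Poisson process $\Pi$ satisfies $\Pi(l)<l$ for $l=1,\dots,k$.

The ballot theorem \cite{takacs} concerns $k$ exchangeable nonnegative integer variables with sum $r$. It states that their partial sums satisfy $S_l<l$ for all $l\le k$ with probability $(1-r/k)^+$. So \eqref{eq:idle} has probability
\[
\frac{\E\,(k-\Pi(k))^+}{k}=\Pr\{\Pi(k)=k-1\}=\frac{k^ke^{-k}}{k!}.
\]
Once idle, the server stays idle until $u_{k+1}$. By the strong Markov property this takes $1/\lambda$ on average. Throughout the interval $\Delta\ge k$. The interval therefore contributes at most
\[
\frac{k^ke^{-k}}{k!}\cdot\frac{s}{sk+1}\le\frac{k^{k-1}e^{-k}}{k!}.
\]
These last terms form the Borel distribution with parameter $1$, so they sum to $1$ over $k\ge1$.
\end{proof}

By \eqref{eq:F} and Lemma~\ref{lem:count},
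\[
F^{\hat\pi}(sT)\le(2s+2)F^\pi(T).
\]
Interpolate each $a_{nj}$ linearly between integers. The result is concave and nondecreasing, and $a_{nj}(sx)\le s\,a_{nj}(x)$ for $s\ge1$. The response is determined by the virtual run. Jensen's inequality and Lemma~\ref{lem:mean} thus give, for almost every $t$,
\[
\E\bigl[a_{nj}(X_{\ell_{nj}(t)}(t))\mid\text{virtual run}\bigr]\le s\,a_{nj}(\delta_{nj}(t)).
\]
With \eqref{eq:A} and \eqref{eq:pasta2}, this yields $A^{\hat\pi}(sT)\le s^2A^\pi(T)$.

Dividing both bounds by $sT$ proves \eqref{eq:tradeoff}. They hold for every $T$, so also $C^{\hat\pi}\le\max\{2+2/s,\,s\}\,C^\pi$. The two factors are equal at $s=1+\sqrt3$. Taking the infimum over $\pi$ completes the proof.

\subsection{Proof of Theorem 2}
Let $s=1/2$. At a real update, refresh label $\ell$ if and only if $X_\ell+1>\Delta_\ell$. Then $X_\ell\le\Delta_\ell$ at all times, and the label of lag zero is always refreshed.

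Between refreshes, $Z=\Delta_\ell-X_\ell\ge0$ moves up by one at rate $\lambda_n$ and down by one at rate $\lambda_n/2$. A refresh occurs exactly when $Z$ would move to $-1$. From $Z=z$, the probability that this ever happens is $2^{-(z+1)}\le1/2$. By the strong Markov property, the conditional probability of at least $k$ refreshes after any stopping time is at most $2^{-k}$. So Lemma~\ref{lem:account} applies with $K=1$.

Now \eqref{eq:F} gives $F^{\hat\pi}(T/2)\le\frac52F^\pi(T)$. Since the aging costs are nondecreasing, \eqref{eq:A} and \eqref{eq:pasta2} give $A^{\hat\pi}(T/2)\le\frac12A^\pi(T)$. Divide by $T/2$.

\subsection{Proof of Theorem 3}
Let $d$ be the shortest-path distance, and let $\partial S$ be the set of edges leaving $S\subseteq V$. The \emph{clients} of item $n$ are the nodes $j\ne o_n$ with $\mu_{nj}>0$. For a vector $x$ we write $x(I)=\sum_{i\in I}x_i$.

\noindent\textbf{The linear program.}
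The variables $x_{ne}$, $y_{nv}$, $z_{njv}$ and $\alpha_{nj}$ are nonnegative, and $j$ ranges over the clients of $n$. Put
\[
R_{nj}=\sum_v d(j,v)z_{njv}+h_n\alpha_{nj}.
\]
We minimize
\begin{equation}\label{eq:obj}
\sum_n\Bigl(\lambda_n\,c\cdot x_n+\sum_j\mu_{nj}R_{nj}\Bigr)
\end{equation}
subject to
\begin{align}
&z_{nj}(V)=1,\qquad z_{njv}\le y_{nv}\quad(v\ne o_n),\label{eq:assign}\\
&\textstyle\sum_{n:\,o_n\ne v}y_{nv}\le B_v,\label{eq:cap}\\
&z_{nj}(S)\le m\,x_n(\partial S)+\alpha_{nj}/m\quad(S\not\ni o_n).\label{eq:cut}
\end{align}
The range of $m$ is specified below.

\begin{lemma}\label{lem:lp}
Let $\pi$ be a genie-aided policy with finite cost on $[0,T]$. There is a solution of \eqref{eq:assign}--\eqref{eq:cut}, valid for all integers $m\ge1$, whose objective value is at most $(2F^\pi(T)+A^\pi(T))/T$.
\end{lemma}
\begin{proof}
Let $x_{ne}$ be the expected number of transmissions of $n$ over $e$ in $[0,T]$, divided by $\lambda_nT$. Let $y_{nv}$ be the expected fraction of time during which $v$ stores $n$. Let $z_{njv}$ be the expected fraction of time during which the response for $(n,j)$ starts at $v$. Let $\alpha_{nj}$ be the expected time average of $\delta_{nj}$.

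Constraints \eqref{eq:assign} and \eqref{eq:cap} are immediate. The terms $\lambda_nc\cdot x_n$ sum to $F^\pi(T)/T$. A response from $v$ costs at least $d(j,v)$, so \eqref{eq:pasta1} and \eqref{eq:pasta2} bound the rest of the objective.

For \eqref{eq:cut}, suppose that the response at time $t$ starts in $S$. Then either $\delta_{nj}(t)\ge m$, or $S$ stores a copy of AoV less than $m$. By Markov's inequality, the first case takes an expected fraction of time at most $\alpha_{nj}/m$.

In the second case the copy crossed $\partial S$ at some time $u\le t$, and fewer than $m$ updates occurred in $(u,t]$. After any transmission, the expected time until the $m$th subsequent update is $m/\lambda_n$. The second case therefore takes an expected fraction of time at most $m\,x_n(\partial S)$.
\end{proof}

Let $m$ range over the powers of two, from $1$ to the first that is at least $2\max_{u,v}d(u,v)/h_n$. There are polynomially many such values. For fixed $n,j,m$, separating \eqref{eq:cut} means minimizing $m\,x_n(\partial S)+z_{nj}(V\setminus S)$ over $S\not\ni o_n$. This is a minimum cut problem, with an extra sink joined to each $v$ at capacity $z_{njv}$. So the program can be solved in polynomial time by the ellipsoid method.

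Fix an optimal solution, with value $\mathrm{LP}$. Lemma~\ref{lem:lp} gives $\mathrm{LP}\le2C^G$. We also have $R_{nj}\le d(j,o_n)$, because a client can always be assigned to the origin with $\alpha_{nj}=0$.

The clustering and pairing below follow \cite{brs,charikar}. They are done separately for each item, and we drop the index $n$. Write $D_j=\sum_vd(j,v)z_{jv}$, so that $R_j=D_j+h\alpha_j$.

\noindent\textbf{Step 1: Centers.}
Make $o$ a center, with $R_o=0$. Scan the clients $i$ in nondecreasing order of $R_i$. If an existing center lies within distance $6R_i$ of $i$, call it $k(i)$. Otherwise make $i$ a center and put $k(i)=i$. Then $R_{k(i)}\le R_i$, and distinct centers satisfy
\begin{equation}\label{eq:sep}
d(j,k)>6\max\{R_j,R_k\}.
\end{equation}

For a center $j\ne o$, let $m_j\ge1$ be the least power of two with $m_j\ge2R_j/h$. It lies in the range of $m$, and
\begin{equation}\label{eq:mj}
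h(m_j-1)\le4R_j.
\end{equation}
Let $W_j=\{v:d(j,v)\le2R_j\}$. If $W_j\subseteq S$ and $o\notin S$, then \eqref{eq:cut} and Markov's inequality give
\begin{equation}\label{eq:half}
m_j\,x(\partial S)\ge1-\frac{D_j}{2R_j}-\frac{h\alpha_j}{2R_j}=\frac12 .
\end{equation}
When $R_j=0$ we have $z_{jj}=1$ and $\alpha_j=0$, so the bound $1/2$ still holds.

Apply \eqref{eq:half} to the balls around $j$ with radii in $[2R_j,3R_j)$, and integrate over the radius. View each edge as a segment of length $c_e$. The measure of the radii at which $e$ crosses the ball is at most the length of $e$ within distance $3R_j$ of $j$. By \eqref{eq:sep} these parts of $e$ are disjoint for distinct centers. Summing over the centers gives
\begin{equation}\label{eq:moat}
\sum_{j\ne o}\frac{R_j}{m_j}\le2\,c\cdot x .
\end{equation}

\noindent\textbf{Step 2: Placement.}
For a center $j\ne o$, let $g_j>6R_j$ be its distance to the nearest other center. Put $U_j=\{v:d(j,v)<g_j/2\}$. These sets are disjoint and avoid $o$, and
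\[
z_j(U_j)\ge1-2D_j/g_j\ge2/3.
\]
Pair the centers, including $o$, by repeatedly taking the closest two that are still unpaired. At most one center is left over.

Introduce a variable $\xi_{nv}\in[0,1]$ for each item $n$ and each node $v$ in one of its sets $U_j$. Let $P$ be the polytope defined by the following constraints:
\begin{itemize}
\item $\xi_n(U_j)\le1$ for each center $j\ne o_n$ of item $n$;
\item $\xi_n(U_k\cup U_l)\ge1$ for each pair $\{k,l\}$ of item $n$ that does not contain $o_n$;
\item $\sum_n\xi_{nv}\le B_v$ for each node $v$.
\end{itemize}
The first two groups form one laminar family, and the third forms another. The incidence matrix of a union of two laminar families is totally unimodular \cite{schrijver}, so $P$ is integral. It contains the point $\xi^0$ given by $\xi^0_{nv}=z_{njv}$ for $v\in U_j$.

An integral point of $P$ is a feasible placement. Call a center $j$ \emph{open} if $U_j$ contains a copy, and let $v_j$ be its location. The origin is always open, with $v_o=o$. Every pair contains an open center.

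\noindent\textbf{Step 3: Pushes.}
Let $j\ne o$ be open. By \eqref{eq:half} and the max-flow min-cut theorem, the capacities $2x$ support a flow of value $1/m_j$ from $o$ to $W_j$. Extend each flow path along a shortest path to $v_j$, adding the capacity that this needs. Doing so for every open center gives capacities $\bar x$ with
\[
c\cdot\bar x\le2\,c\cdot x+\sum_{j\ne o\text{ open}}\frac{2R_j+d(j,v_j)}{m_j}.
\]
Every cut between $o$ and $v_j$ now has capacity at least $1/m_j$.

We use the following theorem of Bang-Jensen, Frank and Jackson \cite{bfj}, in the polynomial-time weighted form of Post and Swamy \cite{post}.

\emph{Let a digraph have a root $o$ and nonnegative integer arc weights, with weighted in-degree at least weighted out-degree at every other vertex. Let $\kappa(v)$ be the minimum weight of an $o$--$v$ cut. For any positive integer $Q$, one can find in polynomial time arborescences rooted at $o$, not necessarily spanning, with integer multiplicities summing to $Q$. Counted with multiplicity, they use each arc at most as often as its weight, and they contain each vertex $v$ at least $\min\{Q,\kappa(v)\}$ times.}

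Let $Q$ be a common denominator of $\bar x$, and give both orientations of $e$ the weight $Q\bar x_e$. We obtain a random tree of expected cost at most $2c\cdot\bar x$ that contains each $v_j$ with probability at least $1/m_j$. Push each update over an independent sample of this tree. At all times the copy at $v_j$ then has mean AoV at most $m_j-1$. By \eqref{eq:mj}, its expected aging cost per request is at most $4R_j$.

\noindent\textbf{Step 4: Pulls.}
Consider a client $i$ with center $j=k(i)$. If $j$ is open, serve $i$ from $v_j$.

Otherwise, let $j'$ be the nearest other center to $j$. Consider the first pair $\{k,l\}$ formed that contains $j$ or $j'$. Both $j$ and $j'$ were unpaired at that step, so $d(k,l)\le g_j$. Hence $k$ and $l$ lie within $2g_j$ of $j$. One of them, say $k$, is open, and we serve $i$ from $v_k$.

If $k\ne o$ then $g_k\le g_j$, so $d(k,v_k)\le g_j/2$ and $4R_k\le2g_j/3$. In all cases, the distance from $j$ to $v_k$ plus the expected aging cost is at most $\frac52g_j+\frac23g_j=\frac{19}6g_j$.

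\noindent\textbf{Step 5: Total cost.}
For centers $j\ne o$ define
\begin{align*}
L_j(\xi)&=\sum_{v\in U_j}d(j,v)\xi_v,\\
\psi_j(\xi)&=L_j(\xi)+4R_j+\tfrac{19}6\,g_j\bigl(1-\xi(U_j)\bigr),
\end{align*}
and put $\psi_o=0$. Filling the caches at time zero does not affect the average cost. For integral $\xi\in P$, the average cost of an item is therefore at most
\begin{align*}
\Phi_n(\xi)={}&2\lambda\Bigl[2\,c\cdot x+\sum_{j\ne o}\frac{2R_j+L_j(\xi)}{m_j}\Bigr]\\
&+\sum_i\mu_i\bigl[6R_i+\psi_{k(i)}(\xi)\bigr].
\end{align*}
This is affine in $\xi$. We can thus find in polynomial time an integral point of $P$ that minimizes $\sum_n\Phi_n$, and its value is at most the value at $\xi^0$.

At $\xi^0$ we have $L_j\le R_j$. By \eqref{eq:moat}, the first term of $\Phi_n$ is at most $16\lambda\,c\cdot x$. Nodes outside $U_j$ are at distance at least $g_j/2$ from $j$, so
\[
g_j\bigl(1-\xi^0(U_j)\bigr)\le2(D_j-L_j).
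\]
Hence $\psi_j\le4R_j+\frac{19}3D_j\le\frac{31}3R_j$, and the second term is at most $\frac{49}3\sum_i\mu_iR_i$. The total cost is at most
\[
\tfrac{49}3\,\mathrm{LP}\le\tfrac{98}3\,C^G\le33\,C^G .
\]

\subsection{Proof of Proposition 2}
Start from an edge of length $1$ between the origin $o$ and a node $o'$. In each of $k$ rounds, replace every edge by two parallel two-edge paths whose edges have half its length. Round $i$ creates $4^i/2$ nodes, which form \emph{level} $i$. Distinct nodes present after round $i$ are at distance at least $2^{-i}$.

Let $\lambda=1$, $B_v=1$ and $h=16^{-k}/(2k^2)$. Give each node $j$ of level $i$ the request rate $\mu_j=8^{-i}/(kh)$, which is at least $k2^{k+1}$. There are no requests at $o$ or $o'$.

\noindent\textbf{Upper bound.}
Store the item everywhere, and push each update along a uniformly random shortest path from $o$ to $o'$. This costs $1$ per unit time. A node of level $i$ lies on the path with probability $2^{-i}$, so its mean AoV is at most $2^i$. The aging cost is at most
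\[
\sum_{i=1}^k\frac{4^i}2\cdot\frac{8^{-i}}k\cdot2^i=\frac12 .
\]

\noindent\textbf{Lower bound.}
Apply Lemma~\ref{lem:lp} to a spanning tree $H$. It suffices to show that the objective \eqref{eq:obj} is at least $(\sqrt k-1)/16$. If some client has $z_{jj}<1/2$, its term alone is at least $\mu_j2^{-k}/2\ge k$. So assume $z_{jj}\ge1/2$ for all clients.

Let $e$ lie on the path in $H$ from $o$ to $j$. Apply \eqref{eq:cut} to the component of $H-e$ that contains $j$, with $m=\lfloor4\alpha_j\rfloor+1$. This gives $x_e\ge1/(16\alpha_j+4)$.

Let $\theta_i$ be a median of the values $\alpha_j$ on level $i$. At least $4^i/4$ nodes of this level have $\alpha_j\le\theta_i$. Their paths to $o$ have a union of length at least $2^i/8$, since the open balls of radius $2^{-i}/2$ around them are disjoint and avoid $o$. For $i=1,\dots,k$ in turn, choose a portion of this union of length $2^i/16$ that is disjoint from the earlier portions. This is possible because the earlier portions have total length less than $2^i/16$.

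At least $4^i/4$ nodes of level $i$ also have $\alpha_j\ge\theta_i$. With $b_i=2^{-i}(\theta_i+1/4)$, the objective is therefore at least
\begin{align*}
&\sum_{i=1}^k\Bigl[\frac{2^i}{16(16\theta_i+4)}+\frac{2^{-i}\theta_i}{4k}\Bigr]\\
&\qquad\ge\sum_{i=1}^k\Bigl[\frac1{256\,b_i}+\frac{b_i}{4k}\Bigr]-\frac1{16}\ge\frac{\sqrt k-1}{16},
\end{align*}
where the last step is the inequality of arithmetic and geometric means.

\end{document}
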